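# Blunt minimizers relative to a convex function are sharp for almost every linear perturbation in ℝⁿ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be an arbitrary function and let $k$ be a finite convex function. We define blunt and sharp minimizers relative to $k$ by means of its Bregman distance. We prove that, for almost every $u$, each such blunt minimizer of $f-\langle u,\cdot\rangle$ is a sharp one. In particular, the second-order necessary condition for local minimality is sufficient for almost every $u$, without any smoothness or semialgebraicity assumption. For $f=g-h$, with $g$ proper, lower semicontinuous and convex and $h$ finite and convex, we obtain three more results, each valid for almost every $u$. Strict complementarity holds at all Fréchet stationary points. When $g$ and $h$ are strongly convex, an asymptotic inclusion between their $\varepsilon$-subdifferentials characterizes local minimizers. When $h$ is a countable sum of nonnegative polyhedral convex functions, Michelot's first-order inclusion characterizes them.

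**Mathematics Subject Classifications (2020):** 26B25, 49J52, 90C26, 90C31, 90C46

**Keywords:** blunt minimizer, Bregman distance, d.c. function, $\varepsilon$-subdifferential, local minimizer, Monge–Ampère measure, sharp minimizer, star-difference, strict complementarity.

## 1 Introduction.

Conditions which are both necessary and sufficient for local minimality are scarce in nonsmooth optimization, even for a d.c. function, that is, a difference $f=g-h$ of two convex functions. On $\mathbb R^n$ the inclusion $\partial h(x)\subset\partial g(x)$ is necessary, and Michelot [15] showed that it is sufficient when $h$ is locally polyhedral. Amahroq, Penot and Syam [2] replaced polyhedrality by gap-continuity of $\partial h$. Under this assumption the inclusion characterizes the points which are local $\varepsilon$-*blunt* minimizers for all $\varepsilon>0$, and a strict form of it yields *sharp* minimizers. Local minimizers lie between these two classes.

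Hiriart-Urruty [10] characterized global minimizers by the inclusions
$$\partial_\varepsilon h(x)\subset\partial_\varepsilon g(x)\qquad\text{for all }\varepsilon\ge 0 .$$
Their validity for all small $\varepsilon$ is sufficient for local minimality (Dür [6]), and it is necessary when $g$ is strongly convex (Bomze and Lemaréchal [3]). This criterion tolerates no error term, so it is not an infinitesimal test comparable to the Hessian test.

For smooth functions, Sard's theorem closes the gap between the necessary and the sufficient Hessian conditions for almost every perturbation
$$f_u:=f-\langle u,\cdot\rangle .$$
Spingarn and Rockafellar [19] developed this idea for smooth nonlinear programs. Drusvyatskiy, Ioffe and Lewis [4] extended it, together with strict complementarity, to nonsmooth semialgebraic functions. Outside such classes, generic strict complementarity is known for convex and lower-$C^2$ functions (Drusvyatskiy and Lewis [5], see also Larman [13]). Generic quadratic growth at points already known to be minimizers can be derived from Alexandrov's theorem [1].

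We close the gap on $\mathbb R^n$ with no assumption on $f$, and on the scale given by any finite convex function $k$. Let $\Delta_k(x,v)$ be the Bregman distance defined in (2.3). Our main result, Theorem 5.1, says that for almost every $u$ the following implication holds at every point $x$ where $f$ is finite, as $v\to0$:
$$f_u(x+v)\ge f_u(x)-o(\Delta_k(x,v))\quad\Longrightarrow\quad f_u(x+v)\ge f_u(x)+\sigma\Delta_k(x,v)\ \text{ for some }\sigma>0 .$$
The case $k=\|\cdot\|^2$ is the generic sufficiency of the second-order necessary condition. Other choices of $k$ account for kinks and infinite curvature, which a linear perturbation does not remove.

Now let $f=g-h$, with $g$ proper, lower semicontinuous (l.s.c.) and convex, and $h$ finite and convex. For almost every $u$ we also prove the following.

- Whenever $u+\partial h(x)$ lies in $\partial g(x)$, it lies in the relative interior of $\partial g(x)$ (Theorem 4.1).
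- If $g$ and $h$ are strongly convex, $x$ is a local minimizer of $f_u$ if and only if $u+\partial_\varepsilon h(x)\subset\partial_{\varepsilon+o(\varepsilon)}g(x)$ as $\varepsilon\to0$ (Theorem 6.1).
- If $h$ is a countable sum of nonnegative polyhedral convex functions, $x$ is a local minimizer of $f_u$ if and only if $u+\partial h(x)\subset\partial g(x)$ (Theorem 6.2). Such an $h$ may be strictly convex, hence nowhere locally polyhedral.

The method of [4] rests on generic strong regularity of the subdifferential, which, as observed there, fails even for convex functions. We use instead a functional form of the cap covering of Ewald, Larman and Rogers [7]. Their work was connected with d.c. functions by Pavlica and Zajíček [16] and by Fu, Pokorný and Rataj [8]. The main new estimate is Lemma 5.1, in which the covering is combined with a perturbation argument in the spirit of Jensen's lemma [11].

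## 2 Preliminaries.

We set $\mathbb R_\infty:=\mathbb R\cup\{+\infty\}$. We denote by $B$ the closed Euclidean unit ball of $\mathbb R^n$, by $|A|$ the Lebesgue outer measure of a set $A$, by $\iota_A$ its indicator function and by $\operatorname{ri}A$ its relative interior. The letter $C$ stands for constants depending only on $n$.

For a proper l.s.c. convex function $g$ with conjugate $g^*$, and for $\varepsilon\ge0$,
$$\partial_\varepsilon g(x):=\{c:\ g(x)+g^*(c)-\langle c,x\rangle\le\varepsilon\},\qquad \partial g:=\partial_0g .$$
If $h$ is finite and convex, then $\partial h$ is gap-continuous. By [2, Corollary 3.2], the Fréchet subdifferential of $f=g-h$ at $x\in\operatorname{dom}g$ is therefore the star-difference
$$\partial^Ff(x)=\partial g(x)\boxminus\partial h(x):=\{u:\ u+\partial h(x)\subset\partial g(x)\}.\tag{2.1}$$
In particular, a local minimizer $x$ of $f_u$ is *critical*, in the sense that $u\in\partial g(x)-\partial h(x)$.

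Infinite values of $g$ will be removed as follows. For each integer $L$ such that $LB$ meets $\operatorname{dom}g^*$, the function $g^L:=(g^*+\iota_{LB})^*$ is finite and convex, and $g^L\le g$. If $\partial g(x)$ meets $LB$, then
$$g^L(x)=g(x),\qquad \partial_\varepsilon g^L(x)=\partial_\varepsilon g(x)\cap LB\quad(\varepsilon\ge0).\tag{2.2}$$

For a finite convex function $k$, with directional derivative $k'$, we put
$$\Delta_k(x,v):=\max_{c\in\partial k(x)}\big(k(x+v)-k(x)-\langle c,v\rangle\big)=k(x+v)-k(x)+k'(x;-v).\tag{2.3}$$
This quantity is nonnegative, Borel in $(x,v)$, convex in $v$, zero at $v=0$ and additive in $k$. Given finite convex functions $\varphi$ and $\kappa$, we say that $\kappa$ *dominates* $\varphi$ if $\kappa-\varphi$ is convex. In that case $\Delta_\varphi\le\Delta_\kappa$. The formula $\mu_\kappa(A):=|\partial\kappa(A)|$ defines a Radon measure, the Monge–Ampère measure of $\kappa$ ([9, Chapter 1]).

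**Definition 2.1** *Let $f:\mathbb R^n\to\mathbb R_\infty$ be finite at $x$. The point $x$ is a $k$-blunt minimizer of $f$ if for every $t>0$ there is a neighborhood of $0$ on which*
$$f(x+v)\ge f(x)-t\Delta_k(x,v).$$
*It is a $k$-sharp minimizer of $f$ if for some $\sigma>0$ there is a neighborhood of $0$ on which*
$$f(x+v)\ge f(x)+\sigma\Delta_k(x,v).$$

A $k$-sharp minimizer is a local minimizer, and a local minimizer is $k$-blunt. For $k=\|\cdot-x\|$ one has $\Delta_k(x,v)=2\|v\|$, so that at the point $x$ one recovers the notions of [2] recalled in the introduction.

**Lemma 2.1** *(a) For each compact set $Q\subset\operatorname{ri}\partial k(x)$ there is $\theta>0$ such that*
$$k(x+v)-k(x)-\langle c,v\rangle\ge\theta\Delta_k(x,v)\qquad(c\in Q,\ v\in\mathbb R^n).$$

*(b) If $t>0$ and $x\in\operatorname{dom}f$ is a local minimizer of $f_w-tk$, then $x$ is a $k$-sharp minimizer of $f_{w+tc}$ for each $c\in\operatorname{ri}\partial k(x)$.*

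*Proof.* There is $\theta\in(0,1)$ such that, for all $c\in Q$ and $c'\in\partial k(x)$, one can write $c=\theta c'+(1-\theta)c''$ with $c''\in\partial k(x)$. This gives (a). Under the assumption of (b),
$$f_{w+tc}(x+v)-f_{w+tc}(x)\ge t\big(k(x+v)-k(x)-\langle c,v\rangle\big)$$
for small $v$, and (a) applies. □

We need some facts about measurability. Let $f$ be l.s.c., let $r>0$, and let $D(x,v)$ be real-valued, Borel, and continuous in $v$. Then the set of pairs $(x,u)$ such that
$$f(x)<\infty\quad\text{and}\quad f_u(x+v)\ge f_u(x)+D(x,v)\ \text{ for }\|v\|<r$$
is Borel, because the inequality can be tested on a countable dense subset of the epigraph of $f$. In particular, the conditions of Definition 2.1, applied to $f_u$, define Borel sets of pairs $(x,u)$.

Call a set $X$ of pairs $(x,u)$ *negligible* if its projection on the variable $u$ is null. Suppose that $X$ is analytic and not negligible. The Jankov–von Neumann selection theorem and Lusin's theorem ([12]) then provide a compact set $U$ with $|U|>0$ and a continuous map $\chi:U\to\mathbb R^n$ such that $(\chi(u),u)\in X$ for all $u\in U$. We call $\chi$ a *branch* of $X$.

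To *shrink* $U$ is to replace it by a compact subset of positive measure. By shrinking we can make finitely many measurable maps on $U$ continuous. Moreover, suppose that for each $m\in\mathbb N$ the set $U$ is the increasing union of measurable sets $U_{m,j}$, $j\in\mathbb N$. Then, as in Egorov's theorem, we can shrink $U$ so that for each $m$ it lies in one of these sets. Recall finally that analytic sets are Lebesgue measurable.

## 3 A covering by ε-subdifferentials.

The following lemma is the version of the cap covering of [7] that we need. We give a direct proof.

**Lemma 3.1** *Let $\kappa$ be finite and strongly convex, and let $E$ be nonempty and compact. For each $\varepsilon>0$ there are finitely many points $x_i\in E$ and invertible matrices $A_i$ such that, with $K_i:=\varepsilon A_i^{-\top}B$, the following hold.*

*(a) The sets $x_i+A_iB$ cover $E$, no point lies in more than $C$ of the sets $x_i+2A_iB$, and $\max_i\|A_i\|\to0$ as $\varepsilon\to0$.*

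*(b) $\Delta_\kappa(x_i,A_i\xi)\le\varepsilon$ for all $\xi\in 8B$.*

*(c) $\partial\kappa(x_i)-\partial\kappa(x_i)\subset K_i$, and $\limsup_{\varepsilon\to0}\sum_i|K_i|\le C\mu_\kappa(E)$.*

*Proof.* Put $\ell(x,c):=\kappa(x)+\kappa^*(c)-\langle c,x\rangle\ge0$, $S(x):=\partial_\varepsilon\kappa(x)$ and
$$p_x(v):=\varepsilon^{-1}\max_{c,c'\in S(x)}\langle c-c',v\rangle,\qquad\Omega(x,r):=\{y:\ p_x(y-x)\le r\}.$$
If $\kappa-\frac m2\|\cdot\|^2$ is convex, with $m>0$, then $S(x)$ contains a ball of radius $\sqrt{2m\varepsilon}$. So $p_x$ is a norm and $p_x\ge\sqrt{m/\varepsilon}\,\|\cdot\|$.

Let $c_x\in\partial\kappa(x)$. Since $\ell(x,\cdot)$ is convex and vanishes at $c_x$,
$$|\langle c-c_x,v\rangle|\le p_x(v)\max(\varepsilon,\ell(x,c))\qquad(c,v\in\mathbb R^n).$$
Hence, when $p_x(v)\le1$,
$$0\le\kappa(x+v)-\kappa(x)-\langle c_x,v\rangle=\sup_c\big(\langle c-c_x,v\rangle-\ell(x,c)\big)\le\varepsilon p_x(v).\tag{3.1}$$
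When $p_x(v)\le1/4$, these two estimates give
$$|\ell(x+v,c)-\ell(x,c)|\le\tfrac12\max(\varepsilon,\ell(x,c)).\tag{3.2}$$
Thus $S(x+v)$ lies between the sublevel sets of $\ell(x,\cdot)$ of heights $\varepsilon/2$ and $2\varepsilon$. By convexity, it lies between the images of $S(x)$ under the homotheties of center $c_x$ and ratios $1/2$ and $2$. Therefore
$$\tfrac12p_x\le p_{x+v}\le2p_x\qquad\text{if }p_x(v)\le\tfrac14.\tag{3.3}$$

Let $\rho:=1/(40\sqrt n)$. Choose a maximal family of points $x_i\in E$ for which the sets $\Omega(x_i,\rho)$ are disjoint. It is finite because $S(E)$ is bounded. By John's theorem we can choose $A_i$ with
$$5\rho\|\xi\|\le p_{x_i}(A_i\xi)\le\|\xi\|/8\qquad(\xi\in\mathbb R^n).\tag{3.4}$$
Then $\max_i\|A_i\|\to0$, and (b) follows from (3.1).

For $x\in E$, the set $\Omega(x,\rho)$ meets some $\Omega(x_i,\rho)$. By (3.3), $p_{x_i}\le4p_x$. So $p_{x_i}(x-x_i)\le5\rho$ and $x\in x_i+A_iB$. Next, if $y\in x_i+2A_iB$, then (3.3) shows that $\Omega(x_i,\rho)$ lies in $\Omega(y,1)$ and contains a translate of $\Omega(y,\rho/2)$. For a given $y$, this can happen for at most $(2/\rho)^n$ indices. This proves (a).

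Write $S_i:=S(x_i)$. Relation (3.4) means that $5\rho K_i\subset S_i-S_i\subset K_i/8$, which gives the first part of (c). Let $z_i$ be the centroid of $S_i$, so that $S_i-S_i\subset(n+1)(S_i-z_i)$ (see [18]), and let $S_i':=(z_i+S_i)/2$. Then $|K_i|\le C|S_i'|$ and
$$S_i-S_i\subset(2n+2)(S_i-c)\qquad(c\in S_i').\tag{3.5}$$

Fix $c$, set $T:=\{y:\ell(y,c)\le2\varepsilon\}$, and suppose that $c\in S_i'$. By (3.2), $\Omega(x_i,\rho)\subset T$. On the other hand, for $y\in T$ and $c'\in S_i$,
$$\langle c'-c,y-x_i\rangle=\ell(y,c)+\ell(x_i,c')-\ell(y,c')-\ell(x_i,c)\le3\varepsilon,$$
so $T\subset\Omega(x_i,6n+6)$ by (3.5). Comparing volumes, we see that $c$ lies in at most $((6n+6)/\rho)^n$ of the sets $S_i'$. Hence $\sum_i|K_i|\le C|\partial_\varepsilon\kappa(E)|$. As $\varepsilon\to0$, the compact sets $\partial_\varepsilon\kappa(E)$ decrease to $\partial\kappa(E)$, and (c) follows. □

The covering normalizes all the functions dominated by $\kappa$ at once. For such a function $\varphi$, choose $c_i^\varphi\in\partial\varphi(x_i)$ and set
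$$\varphi_i(\xi):=\varepsilon^{-1}\big(\varphi(x_i+A_i\xi)-\varphi(x_i)-\langle c_i^\varphi,A_i\xi\rangle\big).\tag{3.6}$$
By (b), $0\le\varphi_i\le1$ on $8B$. Hence $\partial\varphi_i(7B)\subset B$, that is,
$$\partial\varphi(x_i+7A_iB)\subset c_i^\varphi+K_i.\tag{3.7}$$

The next statement is close to the estimates of [8], from which its second assertion can also be derived.

**Proposition 3.1** *Let $\kappa$ dominate the finite convex functions $g$ and $h$, and let $W(x):=\partial g(x)-\partial h(x)$. Then $|W(A)|\le C\mu_\kappa(A)$ for every Borel set $A$. Moreover, $W^{-1}(u)$ is locally finite for almost every $u$.*

*Proof.* Let $E$ be compact and $\eta>0$, and apply Lemma 3.1 to $\kappa+\eta\|\cdot\|^2$. By (3.7), $W(x_i+A_iB)\subset c_i^g-c_i^h+2K_i$. So $|W(E)|\le C|\partial\kappa(E)+2\eta E|$. Letting $\eta\to0$ gives the estimate for compact sets. It extends to open sets by exhaustion and to Borel sets by outer regularity.

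Now fix $\eta$, and let $N_\varepsilon(u)$ be the number of indices $i$ with $u\in c_i^g-c_i^h+2K_i$. Since $\max_i\|A_i\|\to0$, the cardinality of $W^{-1}(u)\cap E$ is at most $\liminf_mN_{1/m}(u)$. This function of $u$ is integrable by Fatou's lemma and Lemma 3.1 (c). □

## 4 Strict complementarity for d.c. functions.

We begin with a Fubini-type property of the graph of $\partial g-\partial h$.

**Proposition 4.1** *Let $g,h$ be finite and convex, and let $X$ be an analytic subset of the graph of $W:=\partial g-\partial h$. Suppose that each section $X_x:=\{u:(x,u)\in X\}$ is null for the Lebesgue measure of the affine hull of $W(x)$, and is empty when this hull is a point. Then $X$ is negligible.*

The assumption on the sections holds whenever $X_x$ lies in the boundary, taken in $\operatorname{aff}W(x)$, of a convex subset of $W(x)$.

*Proof.* Suppose that $X$ has a branch $\chi:U\to\mathbb R^n$. Let $\kappa:=g+h+\|\cdot\|^2$, and shrink $U$ so that $u\mapsto\partial\kappa(\chi(u))$ is continuous for the Hausdorff distance. Apply Lemma 3.1 to $E:=\chi(U)$ and put $Y_i:=\chi^{-1}(x_i+A_iB)$. These sets cover $U$. By Lemma 3.1 (c), we shall reach the contradiction $|U|=0$ if we prove that
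$$\max_i|Y_i|/|K_i|\to0\qquad(\varepsilon\to0).\tag{4.1}$$

Take any sequence $\varepsilon\to0$, with one index $i$ for each of its terms. Write $x_i=\chi(u_i)$ and pass to a subsequence along which $u_i\to\bar u$. Put $x:=\chi(\bar u)$ and $Y:=\chi^{-1}(x)$. The set $Y$ is a nonempty compact subset of $X_x$. For each $\delta>0$, eventually $Y_i\subset Y+\delta B$.

Let $H$ be the linear subspace parallel to $\operatorname{aff}W(x)$, which is also parallel to $\operatorname{aff}\partial\kappa(x)$. Let $d\ge1$ be its dimension and $P$ the orthogonal projection onto it. The ellipsoid $K_i$ contains $\partial\kappa(x_i)-\partial\kappa(x_i)$, and these sets converge to a neighborhood of $0$ in $H$. So eventually $\operatorname{vol}_d(PK_i)\ge\beta$ for some $\beta>0$.

Each section of an ellipsoid $K$ parallel to $H^\perp$ has $(n-d)$-dimensional volume at most $C|K|/\operatorname{vol}_d(PK)$. By (3.7), $Y_i$ lies in a translate of $2K_i$. Fubini's theorem therefore gives
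$$\limsup|Y_i|/|K_i|\le C\beta^{-1}\operatorname{vol}_d\big(PY+\delta(B\cap H)\big).$$
As $PY$ is compact and null in $H$, the right side tends to $0$ with $\delta$. This proves (4.1). □

**Theorem 4.1** *Let $f=g-h$ on $\mathbb R^n$, with $g$ proper, l.s.c. and convex and $h$ finite and convex. For almost every $u$, every $x$ such that $u\in\partial^Ff(x)$ satisfies*
$$u+\partial h(x)\subset\operatorname{ri}\partial g(x).$$
*In particular, $u\in\operatorname{ri}\partial^Ff(x)$ and $\dim\partial^Ff(x)=\dim\partial g(x)$.*

*Proof.* Assume first that $g$ is finite. Let $X$ be the set of pairs $(x,u)$ such that $u+\partial h(x)$ is contained in $\partial g(x)$ but not in $\operatorname{ri}\partial g(x)$. The two inclusions amount to
$$\langle u,v\rangle+h'(x;v)+s\big(g'(x;v)+g'(x;-v)\big)\le g'(x;v)\qquad(v\in\mathbb Q^n),$$
with $s=0$ and with some rational $s>0$ respectively. So $X$ is Borel. The section $X_x$ lies in the boundary, taken in $\operatorname{aff}W(x)$, of the convex set $\partial g(x)\boxminus\partial h(x)$. Hence $X$ is negligible by Proposition 4.1.

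In general, discard the null sets corresponding to the functions $g^L$. If $u+\partial h(x)\subset\partial g(x)$, choose $L$ with $u+\partial h(x)\subset\operatorname{int}LB$. Then (2.2) gives
$$u+\partial h(x)\subset\operatorname{ri}(\partial g(x)\cap LB)\subset\operatorname{ri}\partial g(x).$$
The last assertions follow from (2.1) and the compactness of $\partial h(x)$. □

Formula (2.1) is established in [2] for larger classes, which include approximately convex functions. Theorem 4.1 does not extend to them.

**Example 4.1.** Let $\gamma=(\gamma_1,\gamma_2):\mathbb R\to\mathbb R^2$ be continuous and onto, and set
$$f(y,z):=\int_0^y\gamma_1(s)\,ds+\int_y^{y+z}\gamma_2(s)\,ds+\max(z,0).$$
As the sum of a $C^1$ function and a convex function, $f$ is approximately convex. Since $\partial^Ff(y,0)=\gamma(y)+\{0\}\times[0,1]$, every $u\in\mathbb R^2$ is a relative boundary point of some Fréchet subdifferential of $f$.

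## 5 Blunt and sharp minimizers.

The following estimate takes the place of Sard's theorem. It bounds the measure of the perturbations for which a point is almost a minimizer, with no margin to spare.

**Lemma 5.1** *Let $F=g-h$, where the finite convex functions $g,h$ are dominated by a strongly convex function $\kappa$. Let $t\in(0,1]$, let $U$ be compact, let $\chi:U\to\mathbb R^n$ be continuous, and put $E:=\chi(U)$. Assume the following.*

*(a) There is $r>0$ such that, for all $u\in U$ and $x=\chi(u)$, one has $u\in\partial g(x)-\partial h(x)$ and*
$$F_u(x+v)\ge F_u(x)-t\Delta_\kappa(x,2v)\qquad(\|v\|<r).$$

*(b) For all $u\in U$ and $c\in\partial\kappa(E)$, no point of $E$ is a local minimizer of $F_{u-tc}-t\kappa$.*

*Then $|U|\le Ct\,\mu_\kappa(E)$.*

*Proof.* Apply Lemma 3.1, with $\varepsilon$ so small that $3\|A_i\|<r$ for all $i$. With the notation (3.6), put $F_i:=g_i-h_i$. Fix $i$, and let $u\in U$ satisfy $\chi(u)=x_i+A_i\xi$ with $\xi\in B$. By (3.7),
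$$u=c_i^g-c_i^h+\varepsilon A_i^{-\top}\omega\qquad\text{with }\|\omega\|\le2.\tag{5.1}$$
Since $\kappa_i$ is $1$-Lipschitz on $7B$, one has $\Delta_{\kappa_i}(\xi,2(\zeta-\xi))\le12$ for $\zeta\in2B$. So, by (a), $\xi$ minimizes $F_i-\langle\omega,\cdot\rangle$ on $2B$ up to an error $12t$.

Let $\xi'$ be a minimizer of $F_i-t\kappa_i-\langle\omega,\cdot\rangle$ on $2B$. As $0\le\kappa_i\le1$ there, $\xi'$ minimizes $F_i-\langle\omega,\cdot\rangle$ on $2B$ up to an error $t$. We distinguish two cases.

Suppose that $\|\xi'\|<2$. Then $x':=x_i+A_i\xi'$ is a local minimizer of $F_{u-tc_i^\kappa}-t\kappa$. Hence $x'\notin E$ by (b), and
$$u-tc_i^\kappa\in\partial g(x')-\partial(h+t\kappa)(x').$$
The function $2\kappa$ dominates $g$ and $h+t\kappa$. By Proposition 3.1, the points $u$ in this case form a set of measure at most $C\mu_\kappa((x_i+2A_iB)\setminus E)$.

Suppose that $\|\xi'\|=2$. Then $\langle e,\xi-\xi'\rangle\ge1/\sqrt n$ for one of the $2n$ signed coordinate vectors $e$. The function
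$$\Phi(w):=\max_{\zeta\in2B}\big(\langle w,\zeta\rangle-F_i(\zeta)\big)$$
is convex and $2$-Lipschitz. Put $s:=14\sqrt n\,t$. Testing with $\xi$ and $\xi'$, we get
$$\Phi(\omega+se)+\Phi(\omega-se)-2\Phi(\omega)\ge s\langle e,\xi-\xi'\rangle-13t\ge t.$$
On each line parallel to $e$, the second difference on the left is a nonnegative function of $\omega$ whose integral is at most $4s^2$. So it is at least $t$ on a set of length at most $4s^2/t\le Ct$. By Fubini's theorem and (5.1), the points $u$ in this case form a set of measure at most $Ct|K_i|$.

We sum over $i$ and use the bounded overlap in Lemma 3.1 (a). With $\delta:=2\max_i\|A_i\|$, this gives
$$|U|\le C\mu_\kappa\big((E+\delta B)\setminus E\big)+Ct\sum_i|K_i|.$$
Let $\varepsilon\to0$. The first term tends to $0$ because $E$ is compact, and Lemma 3.1 (c) bounds the second one. □

We come to the main result. Its proof applies the lemma to d.c. minorants of $f$ which touch $f$ at the points under study.

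**Theorem 5.1** *Let $f:\mathbb R^n\to\mathbb R_\infty$ be arbitrary and let $k:\mathbb R^n\to\mathbb R$ be convex. For almost every $u\in\mathbb R^n$, every $k$-blunt minimizer of $f_u$ is a $k$-sharp minimizer of $f_u$.*

*Proof.* Replacing $k$ by $k+\|\cdot\|^2$ weakens the assumption and strengthens the conclusion. So we suppose that $k$ is strongly convex.

We may also suppose that $f$ is l.s.c. Indeed, if $x$ is a $k$-blunt minimizer of $f_u$, then $f$ is l.s.c. at $x$. Thus $x$ is interior to a closed ball $V$, with rational center and radius, on which $f$ is bounded below. The l.s.c. hull $\bar f$ of $f+\iota_V$ agrees with $f$ at $x$, and $x$ is $k$-blunt for $\bar f_u$. If $x$ is $k$-sharp for $\bar f_u$, it is $k$-sharp for $f_u$. There are only countably many such balls.

Let $\mathcal B(x)$, respectively $\mathcal S(x)$, be the set of those $u$ for which $x$ is a $k$-blunt, respectively $k$-sharp, minimizer of $f_u$. Both sets are convex, and the definitions show that
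$$(1-s)u+su_0\in\mathcal S(x)\qquad\text{if }u\in\mathcal B(x),\ u_0\in\mathcal S(x),\ 0<s\le1.\tag{5.2}$$
We have to prove that the Borel set $X:=\{(x,u):u\in\mathcal B(x)\setminus\mathcal S(x)\}$ is negligible. Let $c(x)$ be the Steiner point of $\partial k(x)$. It depends on $x$ in a Borel way and belongs to $\operatorname{ri}\partial k(x)$ (see [18]).

*Step 1: the pairs of $X$ with $\mathcal S(x)\ne\emptyset$ form a negligible set.* Let $V$ be a rational closed ball meeting $\operatorname{dom}f$, and let $L\in\mathbb N$. Denote by $g$ the supremum of the affine functions with slope in $LB$ which minorize $f+k$ on $V$. It is finite and convex. Put $W:=\partial g-\partial k$ and
$$X_{V,L}:=\{(x,u)\in X:\ u\in W(x),\ \mathcal S(x)\cap W(x)\neq\emptyset\}.$$
This set is analytic. By (5.2), its section at $x$ lies in the boundary, taken in $\operatorname{aff}W(x)$, of the convex set $\mathcal B(x)\cap W(x)$. So it is negligible by Proposition 4.1.

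Now let $(x,u)\in X$ and $u_0\in\mathcal S(x)$. By Lemma 2.1 (a), $x$ is a local minimizer of both $(f+k)_{u+c(x)}$ and $(f+k)_{u_0+c(x)}$. For a small ball $V\ni x$ and a large $L$, the vectors $u+c(x)$ and $u_0+c(x)$ therefore belong to $\partial g(x)$. Thus $(x,u)\in X_{V,L}$, and Step 1 is proved.

*Step 2: construction of d.c. minorants.* Suppose that $X$ has a branch $\chi:U\to\mathbb R^n$, and write $E:=\chi(U)$. By Step 1 we can shrink $U$ so that
$$\mathcal S(x)=\emptyset\qquad(x\in E).\tag{5.3}$$
We shrink it further so that $f\circ\chi$ and $c\circ\chi$ are continuous. By Lemma 2.1 (a) and the Egorov argument of Section 2, we can also assume that for each $t\in\{1,\frac12,\frac13,\dots\}$ there is $r_t>0$ such that
$$f_u(y)\ge f_u(x)-\tfrac t2\big(k(y)-k(x)-\langle c(x),y-x\rangle\big)\tag{5.4}$$
whenever $u\in U$, $x=\chi(u)$ and $\|y-x\|<r_t$. A last shrinking gives $\operatorname{diam}E<r_1$. From now on $U$ is fixed.

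For $u\in U$ and $x=\chi(u)$, define the affine function
$$\alpha_u^t(y):=f(x)+tk(x)+\langle u+tc(x),y-x\rangle .$$
Its coefficients are continuous in $u$, and it agrees with $f+tk$ at $x$. By (5.4) and the strict convexity of $k$, it is strictly smaller than $f+tk$ at each $y$ with $0<\|y-x\|<r_t$.

Let $U'\subset U$ be a nonempty compact set such that $E':=\chi(U')$ has diameter less than $r_t$, and put $g:=\max_{u\in U'}\alpha_u^t$. This function is finite and convex. We have $g\le f+tk$ near $E'$, with equality on $E'$. At a point $x\in E'$, the active indices are exactly the $u\in U'$ with $\chi(u)=x$. Hence
$$\partial g(x)=\operatorname{co}\big(U'\cap\chi^{-1}(x)\big)+tc(x)\qquad(x\in E').\tag{5.5}$$
Denote by $G$ the function obtained in this way for $t=1$ and $U'=U$. The measure $\nu:=\mu_{G+k}$ does not depend on $t$ or on $U'$.

*Step 3: the estimate.* With $t$, $U'$ and $g$ as above, we apply Lemma 5.1 to $\chi|_{U'}$ and to
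$$F:=g-tk,\qquad\kappa:=g+k .$$
Condition (a) holds because $u+tc(x)\in\partial g(x)$ for $x=\chi(u)$, so that
$$F_u(x+v)-F_u(x)\ge-t\Delta_k(x,v)\ge-t\Delta_\kappa(x,2v).$$
To check (b), suppose that $x\in E'$ is a local minimizer of $F_w-t\kappa$ for some $w$. Since $f\ge F$ near $x$, with equality at $x$, it is a local minimizer of $f_w-t\kappa$. By Lemma 2.1 (b) and the inequality $\Delta_\kappa\ge\Delta_k$, the set $\mathcal S(x)$ is then nonempty, contrary to (5.3). The lemma therefore gives
$$|U'|\le Ct\,|\partial\kappa(E')|.$$

By (5.5), applied to $g$ and to $G$,
$$\partial\kappa(x)\subset\partial(G+k)(x)-\partial\big((1-t)k\big)(x)\qquad(x\in E').$$
As $G+k$ dominates itself and $(1-t)k$, Proposition 3.1 yields $|\partial\kappa(E')|\le C\nu(E')$. Thus $|U'|\le Ct\,\nu(E')$.

Finally, split $E$ into finitely many disjoint Borel sets $E_j$ of diameter less than $r_t$. By inner regularity, $|\chi^{-1}(E_j)|\le Ct\,\nu(E_j)$. Summing, we get $|U|\le Ct\,\nu(E)$. Letting $t\to0$ gives $|U|=0$, a contradiction. □

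**Remark.** The finite dimension matters. A separable infinite-dimensional Hilbert space has an equivalent norm $k$ whose points of Fréchet differentiability form an Aronszajn null set [14]. For $f=\frac12\|\cdot\|^2$, the minimizer of $f_u$ is $u$. It can be $k$-sharp only if $k$ is Fréchet differentiable at $u$.

When $f$ is itself d.c., the error may be measured at $2v$ instead of $v$. This is a weaker assumption, because $\Delta_\kappa(x,\cdot)$ need not satisfy a doubling inequality.

**Proposition 5.1** *Let $f=g-h$ with $g,h$ finite and convex, and let $\kappa:=g+h+\|\cdot\|^2$. For almost every $u$ the following holds. If $u\in\partial g(x)-\partial h(x)$ and if, for each $t>0$,*
$$f_u(x+v)\ge f_u(x)-t\Delta_\kappa(x,2v)\quad\text{for all small }v,\tag{5.6}$$
*then $x$ is a $\kappa$-sharp minimizer of $f_u$.*

*Proof.* Let $\mathcal S(x)$ be the set of those $u$ for which $x$ is a $\kappa$-sharp minimizer of $f_u$. It is a convex subset of $\partial g(x)-\partial h(x)$. The set of pairs with $u\in\operatorname{cl}\mathcal S(x)\setminus\mathcal S(x)$ is analytic, and it is negligible by Proposition 4.1.

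Suppose that the Borel set of pairs violating the assertion has a branch $\chi:U\to\mathbb R^n$. After shrinking $U$, we have $u\notin\operatorname{cl}\mathcal S(\chi(u))$ for all $u\in U$. Then $U$ is covered by the measurable sets $\{u\in U\cap O:\mathcal S(\chi(u))\cap O=\emptyset\}$, where $O$ runs through the rational open balls. So we can assume that, for one such ball, $U\subset O$ and $\mathcal S(x)\cap O=\emptyset$ for all $x\in E:=\chi(U)$. By the Egorov argument, we can also assume that condition (a) of Lemma 5.1 holds for each $t=1/m$.

If $x\in E$ were a local minimizer of $f_{u-tc}-t\kappa$, with $u\in U$ and $c\in\partial\kappa(E)$, Lemma 2.1 (b) would give $u+t(c'-c)\in\mathcal S(x)$ for some $c'\in\partial\kappa(E)$. For small $t$, all such vectors lie in $O$. Hence condition (b) holds for small $t$, and $|U|\le Ct\mu_\kappa(E)\to0$, a contradiction. □

## 6 Application to optimality conditions.

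Taking $k=\|\cdot\|^2$ in Theorem 5.1 gives a second-order test. Since $f$ may take the value $+\infty$, it covers arbitrary constraints.

**Corollary 6.1** *Let $f:\mathbb R^n\to\mathbb R_\infty$ be arbitrary. For almost every $u$ and for all $x\in\operatorname{dom}f$, the following assertions are equivalent:*

*i) $\liminf_{v\to0}\|v\|^{-2}(f_u(x+v)-f_u(x))\ge0$;*

*ii) $x$ is a local minimizer of $f_u$;*

*iii) $\liminf_{v\to0}\|v\|^{-2}(f_u(x+v)-f_u(x))>0$.*

Assertions i) and iii) say that the second subderivative $d^2f(x|u)$ of [17, Chapter 13] is nonnegative, respectively positive, on the unit sphere.

For d.c. functions we now give tests which involve only the $\varepsilon$-subdifferentials of $g$ and $h$ at the point under study. Strong convexity can always be obtained by adding $\|\cdot\|^2$ to both functions.

**Theorem 6.1** *Let $f=g-h$ on $\mathbb R^n$, with $g$ proper and l.s.c., $h$ finite, and both strongly convex. For almost every $u$ and for all $x\in\operatorname{dom}g$, the following assertions are equivalent:*

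*i) $x$ is a local minimizer of $f_u$;*

*ii) for each $t>0$, $u+\partial_\varepsilon h(x)\subset\partial_{(1+t)\varepsilon}g(x)$ for all small $\varepsilon>0$;*

*iii) $u+\partial_\varepsilon h(x)\subset\partial_\varepsilon g(x)$ for some sequence of positive values of $\varepsilon$ tending to $0$;*

*iv) $x$ is an $h$-sharp minimizer of $f_u$.*

*Proof.* We discard the null sets given by Propositions 3.1 and 5.1 for the pairs $(g^L,h)$. By (2.2), the critical points of $f_u$ then form a locally finite set. Choose $m>0$ such that $g-\frac m2\|\cdot\|^2$ and $h-\frac m2\|\cdot\|^2$ are convex. Clearly iv) implies i).

That i) implies ii) and iii) is due to [3]; we include the argument. We may suppose that $x=0$, $u=0$, $g(0)=h(0)=0$ and $g\ge h$ on $rB$. Let $\varepsilon\le mr^2/8$ and $b\in\partial_\varepsilon h(0)$. Then $\langle b,v\rangle\le g(v)+\varepsilon$ on $rB$. For $\|v\|=r$ it follows that
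$$\langle b,v\rangle\le2g(v/2)+2\varepsilon\le g(v).$$
By convexity, $\langle b,sv\rangle\le g(sv)$ for $s\ge1$. Hence $b\in\partial_\varepsilon g(0)$.

Each of ii) and iii) implies that $u+\partial h(x)\subset\partial g(x)$, so that $x$ is critical. For $b\in\partial h(x+v)$, put
$$e(v,b):=h(x)-h(x+v)+\langle b,v\rangle .$$
Then $b\in\partial_{e(v,b)}h(x)$, and
$$\tfrac m2\|v\|^2\le e(v,b)\le h(x+2v)-2h(x+v)+h(x)\le\Delta_h(x,2v).\tag{6.1}$$
Moreover, for $t\ge0$, the $\varepsilon$-subgradient inequality shows that
$$u+b\in\partial_{(1+t)e(v,b)}g(x)\quad\Longrightarrow\quad f_u(x+v)\ge f_u(x)-t\,e(v,b).\tag{6.2}$$

Assume ii), and choose $L$ with $u+\partial_1h(x)\subset LB$. By (2.2), ii) also holds with $g^L$ in place of $g$. By (6.1) and by (6.2) applied to $g^L$, the function $g^L-h$ satisfies the assumptions of Proposition 5.1 at $(x,u)$. So $x$ is an $h$-sharp minimizer of $(g^L-h)_u$. Since $g\ge g^L$, with equality at $x$, iv) follows.

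Assume iii). Choose $\varepsilon$ in the given sequence so that $x$ is the only critical point within distance $\sqrt{2\varepsilon/m}$ of $x$. Let $N$ be the set of those $v$ for which $e(v,b)\le\varepsilon$ for some $b\in\partial h(x+v)$. By (6.1) and the upper semicontinuity of $\partial h$, it is a compact neighborhood of $0$ contained in $\sqrt{2\varepsilon/m}\,B$.

Let $v$ be a boundary point of $N$. Approaching $v$ from outside $N$, we find $b'\in\partial h(x+v)$ with $e(v,b')\ge\varepsilon$. As $\partial h(x+v)$ is convex, it contains some $b$ with $e(v,b)=\varepsilon$. Then (6.2), with $t=0$, gives $f_u(x+v)\ge f_u(x)$. If $x$ did not minimize $f_u$ on $x+N$, the minimum would therefore be attained at another interior point. That point would be critical, which is impossible. Thus i) holds. □

**Example 6.1.** Let $g(x)=x^2$ and $h(x)=x^2+x^4$. Assertion ii) holds for $u=0$ and $x=0$, although $0$ is a strict maximizer of $f$. So an exceptional set of perturbations cannot be avoided.

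We end with the question which motivated [2], that of relaxing the polyhedrality assumption in Michelot's criterion.

**Theorem 6.2** *Let $f=g-h$ on $\mathbb R^n$, with $g$ proper, l.s.c. and convex. Suppose that $h=\sum_{j\ge1}q_j$ is finite, where the $q_j$ are nonnegative polyhedral convex functions. Then, for almost every $u$, a point $x\in\operatorname{dom}g$ is a local minimizer of $f_u$ if and only if*
$$u+\partial h(x)\subset\partial g(x).\tag{6.3}$$

*Proof.* Necessity follows from (2.1). For sufficiency we may suppose, by (2.2), that $g$ is finite. A diagonal argument provides positive numbers $\lambda_j\uparrow\infty$ such that $k:=\sum_j\lambda_jq_j$ is finite on $\mathbb Z^n$. By convexity, $k$ is finite everywhere.

Put $\kappa:=g+h$. Let $Z$ be the Borel set of points $x$ for which there is no $M$ such that $\Delta_k(x,v)\le M\Delta_\kappa(x,v)$ for all small $v$. Apply Theorem 5.1 to the function $\kappa$. For almost every $c$, each $x$ with $c\in\partial\kappa(x)$ is a $k$-sharp minimizer of $\kappa-\langle c,\cdot\rangle$, and so lies outside $Z$. Hence $\mu_\kappa(Z)=0$.

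By Proposition 3.1 and Theorem 4.1, for almost every $u$, each solution $x$ of (6.3) satisfies
$$x\notin Z,\qquad u+\partial h(x)\subset\operatorname{ri}\partial g(x).$$
Fix such $u$ and $x$, and put $R(v):=h(x+v)-h(x)-h'(x;v)$.

Let $\tau_J:=\sum_{j\ge J}q_j$. The function $h-\tau_J$ is polyhedral, and $k$ dominates $\lambda_J\tau_J$. So, for each $J$ and all small $v$,
$$R(v)\le\Delta_{\tau_J}(x,v)\le\lambda_J^{-1}M\Delta_\kappa(x,v).$$
By (6.3),
$$h'(x;v)+h'(x;-v)\le g'(x;v)+g'(x;-v)\le\Delta_g(x,v).$$
Therefore $\Delta_\kappa(x,v)\le2\Delta_g(x,v)+R(v)$. Since $J$ is arbitrary, for each $t>0$ we have $R(v)\le t\Delta_g(x,v)$ for all small $v$. Finally, Lemma 2.1 (a) provides $\theta>0$ such that
$$f_u(x+v)-f_u(x)=\min_{b\in\partial h(x)}\big(g(x+v)-g(x)-\langle u+b,v\rangle\big)-R(v)\ge\theta\Delta_g(x,v)-R(v).$$
The right side is nonnegative for small $v$. □

**Remark.** For $n=1$ the assumption on $h$ is optimal, up to the addition of an affine function. It then means that the measure $h''$ is purely atomic. If it is not, there is a set of positive measure of values $u$ for which $-h-\langle u,\cdot\rangle$ has a strict global maximizer at which $h$ is differentiable. Such a point satisfies (6.3) with $g=0$.

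## References

[1] Alexandrov, A. D., Almost everywhere existence of the second differential of a convex function and some properties of convex surfaces connected with it, Leningrad State Univ. Annals, Math. Ser. 6 (1939), 3–35.

[2] Amahroq, T., Penot, J.-P. and Syam, A., On the subdifferentiability of the difference of two functions and local minimization, preprint hal-00423410 (2008).

[3] Bomze, I. M. and Lemaréchal, C., Necessary conditions for local optimality in difference-of-convex programming, J. Convex Anal. 17 (2010), 673–680.

[4] Drusvyatskiy, D., Ioffe, A. D. and Lewis, A. S., Generic minimizing behavior in semialgebraic optimization, SIAM J. Optim. 26 (2016), 513–534.

[5] Drusvyatskiy, D. and Lewis, A. S., Generic nondegeneracy in convex optimization, Proc. Amer. Math. Soc. 139 (2011), 2519–2527.

[6] Dür, M., A parametric characterization of local optimality, Math. Methods Oper. Res. 57 (2003), 101–109.

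[7] Ewald, G., Larman, D. G. and Rogers, C. A., The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, Mathematika 17 (1970), 1–20.

[8] Fu, J. H. G., Pokorný, D. and Rataj, J., Kinematic formulas for sets defined by differences of convex functions, Adv. Math. 311 (2017), 796–832.

[9] Gutiérrez, C. E., *The Monge–Ampère Equation*, Birkhäuser, Boston (2001).

[10] Hiriart-Urruty, J.-B., From convex optimization to nonconvex optimization. Necessary and sufficient conditions for global optimality, in *Nonsmooth Optimization and Related Topics*, Plenum Press (1989), 219–239.

[11] Jensen, R., The maximum principle for viscosity solutions of fully nonlinear second order partial differential equations, Arch. Rational Mech. Anal. 101 (1988), 1–27.

[12] Kechris, A. S., *Classical Descriptive Set Theory*, Springer, New York (1995).

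[13] Larman, D. G., On a conjecture of Klee and Martin for convex bodies, Proc. London Math. Soc. 23 (1971), 668–682.

[14] Matoušek, J. and Matoušková, E., A highly non-smooth norm on Hilbert space, Israel J. Math. 112 (1999), 1–27.

[15] Michelot, C., *Caractérisation des minima locaux des fonctions de la classe d.c.*, preprint, Univ. of Bourgogne, Dijon (1987).

[16] Pavlica, D. and Zajíček, L., On the directions of segments and $r$-dimensional balls on a convex surface, J. Convex Anal. 14 (2007), 149–167.

[17] Rockafellar, R. T. and Wets, R. J.-B., *Variational Analysis*, Springer, Berlin (1998).

[18] Schneider, R., *Convex Bodies: The Brunn–Minkowski Theory*, second edition, Cambridge Univ. Press (2014).

[19] Spingarn, J. E. and Rockafellar, R. T., The generic nature of optimality conditions in nonlinear programming, Math. Oper. Res. 4 (1979), 425–430.
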